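# Decentralized Safe Reinforcement Learning for Homogeneous Agents with Gaussian Noise: Sharp Quasi-Polynomial Sample Complexity in the Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe multi-agent reinforcement learning (MARL) for $N$ homogeneous agents with continuous local states. Each agent influences the environment through a vector in $[0,1]^d$, which is perturbed by independent Gaussian noise of level $\sigma$. The rewards, costs and transitions are unknown and permutation equivariant, and no continuity is required of them. Fix the accuracy, discount factor, per-agent temperature and Slater margin. We prove that, as $N\to\infty$, the minimax number of environment steps needed to learn a safe near-optimal policy is
$$\exp\Big((1+o(1))\,\frac{\omega_d\,(\log N)^{1+d/2}}{(d+2)(2\pi\sigma)^d}\Big),$$
where $\omega_d$ is the volume of the unit ball. When the states also carry independent Gaussian noise, a decentralized algorithm attains this bound. Each agent sees only its own state, action, reward and cost, and each link carries $O(\log^{d+2}N)$ bits per step in expectation. The learned policy satisfies the expected-cost constraint exactly and competes with all centralized policies, with or without entropy regularization. The lower bound holds even for centralized learners. Local computation is not charged.

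## 1 Introduction

Decentralized MARL lets networked agents learn a common task without a central trainer (Zhang et al., 2018). For homogeneous agents, Chen et al. (2022) proposed learning one shared policy by consensus. Anonymous (2025) extended this approach to a team-average safety constraint and an entropy regularizer. The convergence theory of that work is asymptotic, concerns equilibria of a mean dynamics, and requires finite spaces and access to the global state. Its motivating applications are robot swarms in continuous spaces, and it leaves local observation as future work.

This raises a basic question. *Does homogeneity make a globally near-optimal safe policy learnable in continuous spaces from local information, and at what cost in $N$?* Mean-field methods give an answer when the model is uniformly Lipschitz in the empirical distribution of the agents. Safety specifications often violate this condition: the event that some pair of robots collides can be switched on by moving one robot slightly. Without any regularity, learning is impossible, because the only safe configurations may be hidden in an arbitrarily small set. We show that independent Gaussian noise supplies all the regularity needed, and we determine the resulting cost.

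**Contributions.** Write
$$\Lambda_N=\frac{\omega_d\,(\log N)^{1+d/2}}{(d+2)(2\pi\sigma)^d}.\tag{1}$$
Our results concern the noisy games of Definition 1, with all parameters fixed and $N$ large.

- We design a decentralized decision rule. The agents sample from one shared log-linear policy and resample until a few network averages hit a target. On noisy states, this nearly matches the best centralized joint action distribution with polylogarithmic communication (Theorem 1).
- Under state noise and a Slater condition, the agents learn a feasible, globally $\varepsilon$-optimal policy from local observations in $\exp((1+o(1))\Lambda_N)$ steps (Theorem 3).
- No algorithm improves the leading constant of the exponent in the worst case, even if it is centralized and only has to find a feasible policy (Theorem 4). For $d=2$, the minimax sample complexity is thus $N^{(1+o(1))\log N/(16\pi\sigma^2)}$.

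**Related Work.** Decentralized safe MARL algorithms have been analyzed in terms of stationarity (Lu et al., 2021; Ying et al., 2023). Wang et al. (2026) obtain stationarity guarantees in continuous spaces under spatial decay. Mean-field learning methods rely on Lipschitz models or on regularity of the Bellman operator in a kernel space (Wang et al., 2020; Gu et al., 2021; Jusup et al., 2024). Pezzetti et al. (2026) treat decoupled dynamics with an optimal-transport objective. We make no such structural assumption, and we compare with the optimum of the $N$-agent game itself. We know of no earlier guarantee that is subexponential in $N$ for arbitrary symmetric rewards and costs in continuous spaces.

Our analysis uses the fact that noise limits what a symmetric function can detect. The closest work is that of Han & Niles-Weed (2024) and Liang & Han (2025) on permutation mixtures. The former shows, in particular, that one noisy coordinate has influence $O(N^{-1/2})$. Related tools are moment matching for sums of indicators (Daskalakis & Papadimitriou, 2015) and Fourier bounds for symmetric tests (Derksen et al., 2024). The exponent (1) is a continuous analogue of the capacity of noisy permutation channels (Makur, 2020; Tang & Polyanskiy, 2023). Pooled kernel features appear in Wang et al. (2020), and Fourier truncation in Delarue & Martini (2024). Our critic adapts delayed Q-learning (Strehl et al., 2006).

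**Notations.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the norms of functions. The letter $C$ denotes a constant that may change from line to line. It depends only on the model constants $d,d_0,\sigma,\sigma_0,\gamma,\tau,\zeta$, the action space and the Lipschitz constant introduced below. The symbols $O(\cdot)$, $o(\cdot)$ and the phrase "large $N$" may also depend on the accuracy.

## 2 Safe MARL with Noisy Homogeneous Agents

### 2.1 Smoothed Homogeneous Constrained Markov Game

For $x\in[0,1]^d$, let $\Gamma_\sigma(x)$ be the law of $x+\sigma\xi$ reflected at the walls of the cube, where $\xi$ is standard Gaussian. Let $e_k(x)$, $k\in\mathbb Z_{\ge0}^d$, be the orthonormal cosine basis, proportional to $\prod_j\cos(\pi k_jx_j)$. Then $|e_k|\le2^{d/2}$, and $\Gamma_\sigma(x)$ has the density
$$y\mapsto\sum_k w_ke_k(x)e_k(y),\qquad w_k=e^{-\pi^2\sigma^2\|k\|^2/2}.$$
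This density is bounded above and bounded away from zero, uniformly in $x$ and $y$.

**Definition 1.** A *smoothed homogeneous constrained Markov game* has local state space $X=[0,1]^{d_0}$, a local action space $A$ that is finite or a unit cube, and a known measurable map $z:X\times A\to[0,1]^d$ with $d\ge d_0$. If $A$ is a cube, $z(x,\cdot)$ is Lipschitz uniformly in $x$. The initial state has law $\rho$, and a step from $s\in X^N$ under $a\in A^N$ proceeds as follows.

(i) The vectors $y_i\sim\Gamma_\sigma(z(s_i,a_i))$ are drawn independently.

(ii) The next states, rewards and costs $(s_i',r_i,c_i)_{i\le N}$ are drawn from a kernel $P(\cdot|y)$, with $r_i,c_i\in[0,1]$. Permuting $y$ permutes the output law in the same way.

The kernel $P$ and the law $\rho$ are unknown, and they may depend arbitrarily on $N$.

For example, $z$ may be the nominal next position of a robot, with $s'=y$. The rewards and costs can then be any bounded equivariant functions of the positions, including collision indicators. Alternatively, take $z(x,a)=(x,a)$. The definition then covers any homogeneous game, with unknown coupled dynamics, whose inputs are slightly perturbed.

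### 2.2 Problem Formulation

Let $\nu$ be the uniform distribution on $A$, and let $\bar r,\bar c$ be the team-average reward and cost. Fix $\gamma\in[0,1)$ and a per-agent temperature $\tau\ge0$, and put $\alpha=\tau/N$. Let $\Pi$ contain all centralized policies. They may correlate the actions and depend on the whole history $h_t$, which may include a public random seed. Define
$$J^r(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\big[\bar r_{t+1}-\alpha\,\mathrm{KL}(\pi(\cdot|h_t)\,\|\,\nu^N)\big],\qquad J^c(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\bar c_{t+1}.\tag{2}$$
The regularizer equals the joint entropy up to a constant, and it is omitted when $\tau=0$. For a given threshold $b$, the benchmark is
$$J^*=\sup\{J^r(\pi):\pi\in\Pi,\ J^c(\pi)\le b\}.$$

The agents learn in episodes that restart from $\rho$. Agent $i$ observes only $s_i,a_i,r_i,c_i$ and its messages. The agents know $N$, the model constants and a rooted spanning tree of their network, and they may communicate several times before acting. To *average* local numbers, they round them to multiples of $N^{-7}$, add them up the tree and broadcast the result. For polynomially bounded numbers this costs $O(\log N)$ bits per link. Local computation is exact and is not charged.

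## 3 Decentralized Primal-Dual Algorithm Design

Let $k_N=\sqrt{\log N}/(\pi\sigma)$, $\mathcal K=\{k:0<\|k\|\le2k_N\}$ and $D=|\mathcal K|=O(\log^{d/2}N)$. For $x\in[0,1]^d$ and a configuration $\mathbf z=(z_1,\dots,z_N)$, define
$$\phi(x)=(w_ke_k(x))_{k\in\mathcal K},\qquad\mu(\mathbf z)=\frac1N\sum_i\phi(z_i).\tag{3}$$
We abbreviate $\phi(s_i,a_i)=\phi(z(s_i,a_i))$ and $\mu(s,a)=\frac1N\sum_i\phi(s_i,a_i)$. The design starts from the following estimate, proved in Appendix A.

**Proposition 1.** *Let $f$ be a symmetric measurable function of $y$ with $|f|\le1$, and let $\mathbb E_{\mathbf z}$ denote expectation over independent $y_i\sim\Gamma_\sigma(z_i)$. For all configurations $\mathbf z,\mathbf z'$,*
$$|\mathbb E_{\mathbf z}f-\mathbb E_{\mathbf z'}f|\le C\big(\sqrt N\|\mu(\mathbf z)-\mu(\mathbf z')\|+N^{-1/7}\big).$$

A critic therefore needs only $\mu(s,a)$, at a resolution slightly finer than $N^{-1/2}$. Fix a small constant $\eta>0$ and partition $\mathbb R^D$ into cubes of diameter $\eta^2/\sqrt N$. From each cube that meets the range of $\mu$, choose one point of that range. We call these points *labels* and denote their set by $\mathcal M$. Let $m(s,a)$ be the label of the cube containing $\mu(s,a)$. Counting coordinate by coordinate gives
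$$\log|\mathcal M|\le\sum_{0<\|k\|\le k_N}\log(w_k\sqrt N)+O(D\log D)=(1+o(1))\Lambda_N.\tag{4}$$
Indeed, the sum equals $\frac12\log N\sum(1-\|k\|^2/k_N^2)$, which is asymptotic to $\frac12\log N\cdot2^{-d}k_N^d\cdot2\omega_d/(d+2)=\Lambda_N$.

Set $\lambda_{\max}=\frac2\zeta\big(\frac1{1-\gamma}+\frac1\zeta+1\big)$, with $\zeta$ from Assumption 2 below, and $B=(2+\lambda_{\max})/(1-\gamma)$. The critic is a table $q:\mathcal M\to[-B,B]$, of which all agents hold identical copies.

**The actor.** The agents must choose a good label and then realize it, although none of them knows which labels are reachable from $s$. Put $\tau'=\tau+1/N$ and $\beta=N/\eta^2$. For $\theta\in\mathbb R^D$, define the shared policy
$$\pi_\theta(da|x)=e^{(\langle\theta,\phi(x,a)\rangle-\psi_\theta(x))/\tau'}\nu(da),\tag{5}$$
where $\psi_\theta(x)$ normalizes it. Let $\Psi_s(\theta)=\frac1N\sum_i\psi_\theta(s_i)$ and
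$$G_{s,m}(\theta)=\langle\theta,m\rangle-\Psi_s(\theta)-\frac{\|\theta\|^2}{2\beta},\qquad I_s(m)=\max_\theta G_{s,m}(\theta).\tag{6}$$
The number $I_s(m)\ge0$ is the price of steering the team to $m$. The greedy value of a table is $\mathcal Uq(s)=\max_m\{q(m)-I_s(m)\}$. At a state $s$, the agents do the following.

1. *Propose.* They compute the averages of Lemma 2 in Appendix B, which give an estimate $\hat\Psi$ of $\Psi_s$. Substituting it in (6) gives estimated prices $\hat I$. Let $m_1$ maximize $q-\hat I$. As a safeguard, they also average $\int\phi(s_i,a)\nu(da)$ and let $m_0$ be the nearest label.
2. *Price.* For $m\in\{m_0,m_1\}$, they find $\theta$ with $\|\nabla G_{s,m}(\theta)\|\le3/N$ by a cutting-plane method. One more average gives an estimate $\tilde I(m)$ of $G_{s,m}(\theta)$. They keep the pair $(m,\theta)$ with the larger value of $q(m)-\tilde I(m)$, and call this value $v(s)$.
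3. *Sample.* Each agent draws $a_i\sim\pi_\theta(\cdot|s_i)$, and they average $\phi(s_i,a_i)$. They execute $a$ if the computed value of $\|\mu(s,a)-m+\theta/\beta\|$ is at most $2\eta^2/\sqrt N$. Otherwise they all draw again.

This defines a stationary joint policy $\pi_q$. Its proposals are shared and independent, while the acceptance test correlates the executed actions.

**The critic.** Fix $\lambda\in[0,\lambda_{\max}]$ and write $u=\bar r-\lambda\bar c$. Start with $q\equiv B$ and run $T=N^2|\mathcal M|$ episodes. In episode $j$ the agents follow $\pi_{q_j}$, where $q_j$ is the current table. After each step the root ends the episode with probability $1-\gamma$.

Only the last transition of an episode is used. If it has chosen label $m_j$ and next state $s'$, the agents assign to $m_j$ the target $Y_j=u+\gamma v_j(s')$, where $v_j$ is computed from $q_j$ by steps 1 and 2. Whenever a label $m$ has collected $N$ new targets, with mean $\bar Y$, they set
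$$q(m)\leftarrow\max\big\{-B,\ \min\{q(m),\ \bar Y+(C_0+1)\eta\}\big\},\tag{7}$$
where $C_0$ is the constant in (13). The output $\pi^\lambda$ draws $j\le T$ uniformly at time zero and follows $\pi_{q_j}$. Its estimated cost $\hat c_\lambda$ is the mean of $\bar c/(1-\gamma)$ over the $T$ last transitions.

**The dual variable.** The agents run the critic for each $\lambda$ in an evenly spaced grid of $[0,\lambda_{\max}]$ that contains both endpoints and has mesh at most $\eta$. If $\hat c_0\le b-\eta$, they return $\hat\pi=\pi^0$. Otherwise they find adjacent grid points with $\hat c_\lambda>b-\eta\ge\hat c_{\lambda'}$. They return the mixture $\hat\pi$ of $\pi^\lambda$ and $\pi^{\lambda'}$ whose estimated cost is $b-\eta$. The root draws and broadcasts all mixture indices.

## 4 Optimality Analysis

We use two assumptions.

**Assumption 1.** For some fixed $\sigma_0>0$, the law $\rho$ and the law of $s'$ given any $(s,a)$ are mixtures of product laws $\bigotimes_i\Gamma_{\sigma_0}(x_i)$.

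**Assumption 2.** For some fixed $\zeta>0$, there is a policy $\pi^\circ\in\Pi$ with $J^c(\pi^\circ)\le b-\zeta$ and $J^r(\pi^\circ)\ge-1/\zeta$.

Assumption 1 says that independent noise is added to the states last. In the robot example, the transitions satisfy it with $\sigma_0=\sigma$. Assumption 2 is Slater's condition for a policy of bounded entropy cost. In Theorems 1 and 2, $\eta$ is a sufficiently small constant and $N$ is large.

**Optimality of the actor.** The first theorem compares the decentralized step with an arbitrary centralized one.

**Theorem 1.** *For every table $q$ and state $s$, the actor uses $O(\log^{d+2}N)$ bits per link in expectation. It returns a label $m$, a value $v(s)\in[-B-2,B+1]$ and an action $a\sim\pi_q(\cdot|s)$. The following hold.*

*(a) We have $\sqrt N\|\mu(s,a)-m\|\le C\eta$ almost surely, and $v(s)\le q(m)-\alpha\,\mathrm{KL}(\pi_q(\cdot|s)\|\nu^N)+\eta$.*

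*(b) We have $v(s)\ge\mathcal Uq(s)-C\eta$ on a set $\mathcal S_0$ of states. This set does not depend on $q$, and it has probability at least $1-\eta$ under every law $\bigotimes_i\Gamma_{\sigma_0}(x_i)$.*

*(c) Every distribution $\pi$ on $A^N$ satisfies $\mathbb E_\pi q(m(s,a))-\alpha\,\mathrm{KL}(\pi\|\nu^N)\le\mathcal Uq(s)+\eta$.*

The proof is in Appendix B. Its main point is that the prices of all $\exp((1+o(1))\Lambda_N)$ labels can be read from polylogarithmically many averages.

**Optimality of the critic.** Let $L_\lambda=J^r-\lambda J^c$.

**Theorem 2.** *Under Assumption 1, for each $\lambda\in[0,\lambda_{\max}]$, with probability at least $1-N^{-2}$,*
$$L_\lambda(\pi^\lambda)\ge\sup_{\pi\in\Pi}L_\lambda(\pi)-C\eta,\qquad|\hat c_\lambda-J^c(\pi^\lambda)|\le\eta.$$

The proof is in Appendix C.

**Safety of the learned policy.** Our main result follows by searching over $\lambda$.

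**Theorem 3.** *Fix $\varepsilon>0$ and the model constants, and let $\eta$ be a sufficiently small constant. For large $N$, and for every game in Definition 1 that satisfies Assumptions 1 and 2, the algorithm uses at most $\exp((1+o(1))\Lambda_N)$ environment steps in expectation. With probability at least $1-1/N$, its output satisfies*
$$J^c(\hat\pi)\le b,\qquad J^r(\hat\pi)\ge J^*-\varepsilon.$$
*During both learning and execution, each link carries $O(\log^{d+2}N)$ bits per step in expectation. If the agents observe the global state and use $\hat\Psi=\Psi_s$, then Assumption 1 is unnecessary.*

The proof is in Appendix D.

## 5 A Matching Lower Bound

**Theorem 4.** *Let $A=[0,1]^d$, $z(x,a)=a$, $\tau\ge0$, $\zeta\le1/4$ and $b=\frac1{2(1-\gamma)}$. For large $N$ there is a finite family of games satisfying Definition 1 and Assumptions 1 and 2 with the following property. Suppose that on each of them a learner returns, with probability at least $1/2$, a policy with $J^c\le b$ or with $J^r\ge J^*-1/2$. Then on one of them it uses at least $\exp((1-o(1))\Lambda_N)$ steps in expectation. This holds even if the learner is centralized and can simulate any state-action pair.*

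The proof is in Appendix E. Theorems 3 and 4 show that, for fixed $\varepsilon\le1/2$ and $\zeta\le1/4$, the logarithm of the minimax sample complexity is $(1+o(1))\Lambda_N$. Here the worst case is taken over the games of Definition 1 with $A=[0,1]^d$, including the choice of a 1-Lipschitz $z(x,\cdot)$. Under state noise, local observation and polylogarithmic communication do not change the leading term.

## 6 Conclusion

Gaussian noise makes safe learning with homogeneous agents in continuous spaces quasi-polynomial in $N$, without any continuity of the rewards, costs or transitions. We determined the leading term of the exponent and attained it with a decentralized algorithm.

The result is information-theoretic. Its constants deteriorate quickly as $\sigma$ or $\varepsilon$ decreases, and each agent stores quasi-polynomially large tables. Safety is guaranteed for the returned policy, not during exploration. Noise that acts on only some coordinates of $z$ is not covered, and we do not claim that the communication exponent $d+2$ is optimal.

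## A Proof of Proposition 1

We may assume that $N$ is large and that $\|\mu(\mathbf z)-\mu(\mathbf z')\|\le N^{-1/2}$.

**Influence analysis.** Fix $\kappa\in(0,1/2]$ such that the densities of all $\Gamma_\sigma(x)$ are at least $2\kappa$. Let $j\le3$, and let $U(y_1,\dots,y_j)$ have integral zero in each variable. For probability densities $p_i\ge\kappa$, we claim that
$$\Big|\int f(y)\,U(y_1,\dots,y_j)\prod_{i>j}p_i(y_i)\,dy\Big|\le CN^{-j/2}\|U\|_2.\tag{8}$$

Write each $p_i$ as a mixture that gives weight $\kappa$ to the uniform density. Condition on the set of indices choosing the uniform part, and on the variables at the other indices $i>j$. This set has size $n\sim\mathrm{Bin}(N-j,\kappa)$, and $f$ becomes a symmetric function of $n+j$ independent uniform variables.

The $\binom{n+j}j$ copies of $U$ on different $j$-subsets of these variables are orthogonal, and they have the same inner product with $f$. By Bessel's inequality, this inner product is at most $\|U\|_2\binom{n+j}j^{-1/2}$ in absolute value. Summing against the binomial weights gives $\mathbb E\binom{n+j}j^{-1}\le\kappa^{-j}\binom Nj^{-1}$. Jensen's inequality now proves (8).

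For $\|k\|>2k_N$ we have $w_k\le N^{-2}$, and hence
$$\sum_{\|k\|>2k_N}w_k\le N^{-1}\sum_kw_k^{1/2}\le C/N.\tag{9}$$
Replace the density of $y_i$ by $1+g_i$, where $g_i=\sum_{k\in\mathcal K}\phi_k(z_i)e_k$. Define $g_i'$ likewise for $\mathbf z'$. The new densities are at least $\kappa$. By (8) with $j=1$, the $N$ replacements change each expectation by at most $C/\sqrt N$.

**Moment analysis.** Let $\ell=\lceil C_1D^2\rceil$, with $C_1$ chosen below, and let $N'=N-\ell$. Put
$$\Delta_1=\frac1{N'}\sum_{i\le N'}(g_i'-g_i),\qquad\Delta_2=\frac1{N'}\sum_{i\le N'}(g_i'^{\otimes2}-g_i^{\otimes2}).$$
Then $\|\Delta_1\|_2\le2\|\mu(\mathbf z)-\mu(\mathbf z')\|+C\ell/N\le C/\sqrt N$.

Let $\chi$ be the difference of the empirical measures of the first $N'$ points of $\mathbf z'$ and $\mathbf z$. For every frequency $k'$ we have $w_{k'}|\int e_{k'}d\chi|\le C/\sqrt N$. We also have $|\int e_{k'}d\chi|\le C$, so $|\int e_{k'}d\chi|\le Cw_{k'}^{-1/3}N^{-1/6}$.

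A product $e_ke_l$ is a combination, with bounded coefficients, of at most $2^d$ functions $e_{k'}$ with $\|k'\|\le\|k\|+\|l\|$. These satisfy $w_{k'}\ge(w_kw_l)^2$. Thus the $(k,l)$ coefficient of $\Delta_2$ is at most $C(w_kw_l)^{1/3}N^{-1/6}$ in absolute value, and $\|\Delta_2\|_2\le CN^{-1/6}$.

**Replacement analysis.** The Steinitz lemma says that vectors of norm at most one with zero sum, in any normed space, can be ordered so that all partial sums have norm at most the dimension (Grinberg & Sevastyanov, 1980). Apply it, in the supremum norm, to the pairs
$$(g_i'-g_i-\Delta_1,\ g_i'^{\otimes2}-g_i^{\otimes2}-\Delta_2),\qquad i\le N'.$$
They lie in a space of dimension at most $2D^2$. If $C_1$ is a large enough constant, then after reordering, all partial sums $(S_t,S_t')$ have norm at most $\ell/2$.

Let $H_t$ be the expectation of $f$ under the product of the densities $1+g_i'$ for $i\le t$, the densities $1+g_i$ for $t<i\le N'$, and $\ell$ copies of $1-S_t/\ell$. All of these are at least $\kappa$. By (8), $H_0$ and $H_{N'}$ are within $C\ell/\sqrt N$ of the two expectations being compared.

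Let $n=\lceil N^{1/6}\rceil\ge\ell$ and $t<t'\le t+n$. The products defining $H_t$ and $H_{t'}$ differ in at most $2n$ factors, which we write as $1+h_i$ and $1+h_i'$. By construction,
$$\sum h_i'-\sum h_i=(t'-t)\Delta_1,\qquad\Big\|\sum h_i'^{\otimes2}-\sum h_i^{\otimes2}\Big\|_2\le n\|\Delta_2\|_2+C\ell.$$

Replace these factors by $1+xh_i$, and expand the expectation to second order at $x=0$. Do the same with $h_i'$. The constant terms agree. By the symmetry of $f$, the first and second derivatives are integrals of the form (8), with
$$U=\sum h_i\qquad\text{and}\qquad U=\Big(\sum h_i\Big)^{\otimes2}-\sum h_i^{\otimes2}.$$
The remaining densities in these integrals are the same in both expansions. By (8), the third derivative is at most $Cn^3N^{-3/2}$ on $[0,1]$. Hence
$$|H_{t'}-H_t|\le C\Big(\frac{n\|\Delta_1\|_2}{\sqrt N}+\frac{n^2\|\Delta_1\|_2+n\|\Delta_2\|_2+\ell}N+\frac{n^3}{N^{3/2}}\Big).$$
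Summing over at most $2N/n$ blocks gives
$$|H_{N'}-H_0|\le C\big(\sqrt N\|\Delta_1\|_2+\|\Delta_2\|_2+\ell/n+n^2/\sqrt N\big).$$
Since $\ell=O(\log^dN)$, the proposition follows. ∎

## B Proof of Theorem 1

### B.1 Two lemmas

**Lemma 1.** *For each $\delta>0$ there is $p(\delta)>0$ such that, for large $N$ and any independent random points $z_1,\dots,z_N\in[0,1]^d$,*
$$\mathbb P\big(\sqrt N\|\mu(\mathbf z)-\mathbb E\mu(\mathbf z)\|\le\delta\big)\ge p(\delta).$$

*Proof.* Let $Z=\sqrt N(\mu-\mathbb E\mu)$, and let $g$ be an independent standard Gaussian vector in $\mathbb R^D$. Then $\mathbb Ee^{-t\|Z\|^2}=\mathbb Ee^{\mathrm i\sqrt{2t}\langle g,Z\rangle}$.

Given $g$, the variable $\sqrt N\langle g,Z\rangle$ is a sum of $N$ independent centered terms bounded by $R=C\sum_kw_k|g_k|$. Replace these terms one at a time by Gaussians of the same variance. This shows that the conditional expectation is within $Ct^{3/2}R^3/\sqrt N$ of $e^{-tV}$, where $V=\mathrm{Var}(\langle g,Z\rangle\mid g)$.

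We have $V\le R^2\le C\sum_kw_kg_k^2$ and $\mathbb ER^3\le C$. Using $\log(1+x)\le\sqrt x$, we obtain
$$\mathbb Ee^{-tV}\ge\prod_k(1+Ctw_k)^{-1/2}\ge e^{-C\sqrt t}.$$
Therefore $\mathbb P(\|Z\|\le\delta)\ge e^{-C\sqrt t}-e^{-t\delta^2}-Ct^{3/2}/\sqrt N$. Take $t$ to be a large constant. ∎

**Lemma 2.** *From $O(\log^{d/2}N)$ averages of fixed bounded functions of the local states, the agents can compute a function $\hat\Psi$ with the following property. Under every law $\bigotimes_i\Gamma_{\sigma_0}(x_i)$, with probability at least $1-\eta$,*
$$|\hat\Psi(\theta)-\Psi_s(\theta)|\le\eta^2\|\theta\|/\sqrt N\qquad\text{for all }\theta.\tag{10}$$

*Proof.* Let $\mathcal G=\{\psi_\theta/\|\theta\|:\theta\ne0\}$. Its elements have the form
$$g(x)=\frac1t\log\int e^{t\,h(z(x,a))}\nu(da),\qquad t=\|\theta\|/\tau',\quad h=\langle\theta/\|\theta\|,\phi\rangle.$$

We first show that, for $\delta\le1$, the class $\mathcal G$ has a $\delta$-net in the supremum norm of size at most $e^{C/\delta}$, uniformly in $N$. The functions $h$ are uniformly bounded and uniformly Lipschitz. They have a net of this size, obtained by discarding the frequencies above $C\sqrt{\log(2/\delta)}$ and rounding the other coefficients.

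The function $g$ is 1-Lipschitz in $h$. It is $C$-Lipschitz in $t$, because its derivative is at most $\|h\|_\infty^2/2$. For $t\ge1$, it is within $C/\sqrt t$ of $\max_ah(z(x,a))$. To see this, restrict the integral to a maximizer if $A$ is finite, and to a ball of radius $1/t$ around a maximizer if $A$ is a cube. Thus $C/\delta^3$ values of $t$ suffice, which proves the claim.

Let $k_0=\lceil2\sqrt{\log N}/(\pi\sigma_0)\rceil$, and let $\mathcal V$ be the product de la Vallée Poussin operator of degree $k_0$ on $X$. It multiplies the $k$th cosine coefficient by a number in $[0,1]$. This number is $1$ if $\max_jk_j\le k_0$ and $0$ if $\max_jk_j>2k_0$. Moreover, $\|\mathcal Vg\|_\infty\le3^{d_0}\|g\|_\infty$. The estimate (9), applied with $\sigma_0$, gives
$$\big|\mathbb E_{\Gamma_{\sigma_0}(x)}(g-\mathcal Vg)\big|\le C\|g\|_\infty/N$$
for every bounded $g$ and every $x$.

Fix a $\delta$-net of $\mathcal G$. The agents average its elements and the cosines with $\max_jk_j\le2k_0$. For $g=\psi_\theta/\|\theta\|$, let $g_0$ be a nearest net point. The function $g_0+\mathcal V(g-g_0)$ is a linear combination of the averaged functions. Define $\hat\Psi(\theta)$ as $\|\theta\|$ times its computed average, and put $\hat\Psi(0)=0$. Up to an error $C\|\theta\|/N$, which includes rounding, $\Psi_s(\theta)-\hat\Psi(\theta)$ equals $\|\theta\|(Z_g-Z_{g_0})/\sqrt N$, where
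$$Z_g=N^{-1/2}\sum_i\big[(g-\mathcal Vg)(s_i)-\mathbb E(g-\mathcal Vg)(s_i)\big].$$

By Hoeffding's inequality, $Z$ has sub-Gaussian increments for the metric $C\|\cdot\|_\infty$. Dudley's entropy bound (van der Vaart & Wellner, 1996, Corollary 2.2.8) gives
$$\mathbb E\sup_{\|g-g'\|_\infty\le\delta}|Z_g-Z_{g'}|\le C\int_0^\delta x^{-1/2}dx\le C\sqrt\delta.$$
Choose the constant $\delta$ so that the right side is at most $\eta^3/2$, and apply Markov's inequality. ∎

### B.2 Proof of the theorem

Write $G=G_{s,m}$, $\mu=\mu(s,a)$ and $\pi_\theta^s=\bigotimes_i\pi_\theta(\cdot|s_i)$. Let $\pi$ be a law on $A^N$ with $\mathrm{KL}(\pi\|\nu^N)<\infty$. Substituting (5) and completing the square gives, for every $\theta$,
$$\frac{\tau'}N\mathrm{KL}(\pi\|\nu^N)+\frac\beta2\mathbb E_\pi\|\mu-m\|^2=G(\theta)+\frac{\tau'}N\mathrm{KL}(\pi\|\pi_\theta^s)+\frac\beta2\mathbb E_\pi\Big\|\mu-m+\frac\theta\beta\Big\|^2.\tag{11}$$
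In particular, the left side is at least $I_s(m)$.

The function $G$ is $\beta^{-1}$-strongly concave and $G(0)=0$. Its gradient $\nabla G(\theta)=m-\mathbb E_{\pi_\theta^s}\mu-\theta/\beta$ is $CN$-Lipschitz. Its maximizer $\theta^*$ satisfies $\|\theta^*\|^2\le2\beta I_s(m)$.

Let $\mu_0=\mathbb E_{\nu^N}\mu$. Jensen's inequality gives $\Psi_s(\theta)\ge\langle\theta,\mu_0\rangle$, so $I_s(m)\le\frac\beta2\|m-\mu_0\|^2$. Thus $\|\theta^*\|\le C\beta$. By Lemma 1, some label lies within $2\eta^2/\sqrt N$ of $\mu_0$. Allowing for rounding, we get $I_s(m_0)\le5\eta^2$. In particular, $-B-1\le\mathcal Uq\le B$.

**Pricing analysis.** We use the center-of-gravity method (Newman, 1965), starting from the ball of radius $N^2$ about the origin. At the centroid $\theta$ of the current body, $D$ averages give a vector $\hat g$ within $N^{-6}$ of $\nabla G(\theta)$. The agents stop if $\|\hat g\|\le2/N$. Otherwise they keep the half-space $\langle\hat g,\theta'-\theta\rangle\ge0$.

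In the latter case, concavity and the Lipschitz bound give
$$\langle\nabla G(\theta),\theta^*-\theta\rangle\ge\|\nabla G(\theta)\|^2/(CN)\ge N^{-3}/C.$$
Since $\|\theta^*-\theta\|\le2N^2$ and $\|\hat g\|\le CN$, the ball of radius $N^{-5}$ about $\theta^*$ is never cut. A half-space through the centroid retains at most a fraction $1-1/e$ of the volume (Grünbaum, 1960). The method therefore stops after $O(D\log N)$ cuts, with $\|\nabla G(\theta)\|\le3/N$. Strong concavity then gives $\tilde I(m)=I_s(m)+o(1)$ and $\|\theta-\theta^*\|\le3\beta/N$.

Because $m_0$ is a candidate, $v(s)\in[-B-2,B+1]$, and the selected label has $I_s(m)\le2B+3$. Steps 1 and 2 cost $O(D^2\log^2N)=O(\log^{d+2}N)$ bits per link.

**Proof of (a).** We have $\mu-m+\theta/\beta=(\mu-\mathbb E_{\pi_\theta^s}\mu)-\nabla G(\theta)$. By Lemma 1, each draw is accepted with probability at least $p(\eta^2)$. Step 3 thus takes $O(D)$ averages in expectation, and $\mathrm{KL}(\pi_q(\cdot|s)\|\pi_\theta^s)\le\log(1/p(\eta^2))$.

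An accepted action satisfies $\|\mu-m+\theta/\beta\|\le3\eta^2/\sqrt N$. Also, $\|\theta\|/\beta\le\sqrt{2I_s(m)/\beta}+3/N\le C\eta/\sqrt N$. This proves the first claim. Finally, (11) gives $\alpha\,\mathrm{KL}(\pi_q(\cdot|s)\|\nu^N)\le I_s(m)+5\eta^2$, which proves the second.

**Proof of (b).** Let $\mathcal S_0$ be the set on which (10) holds, and let $s\in\mathcal S_0$. For any label $m$, use $G(\theta)\le I_s(m)-\|\theta-\theta^*\|^2/(2\beta)$ and the bound on $\|\theta^*\|$ to obtain
$$|\hat I(m)-I_s(m)|\le\eta\sqrt{2I_s(m)}+\eta^2/2\le\eta(1+I_s(m)).$$
A maximizer of $q-I_s$ has price at most $2B+1$. Hence $q(m_1)-\hat I(m_1)\ge\mathcal Uq(s)-C\eta$. This forces $\hat I(m_1)\le C$, and so $I_s(m_1)\le C$. Applying the display to $m_1$ gives $q(m_1)-I_s(m_1)\ge\mathcal Uq(s)-C\eta$, and (b) follows.

**Proof of (c).** Let $\pi_m$ be $\pi$ conditioned on $m(s,a)=m$, an event of probability $p_m$. The chain rule gives
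$$\sum_mp_m\mathrm{KL}(\pi_m\|\nu^N)\le\mathrm{KL}(\pi\|\nu^N)+\log|\mathcal M|.$$
If $A$ is finite, put $\pi_m'=\pi_m$. If $A$ is a cube, obtain $\pi_m'$ by redrawing each action uniformly within its cell of a grid of mesh $1/N$. This moves $\mu$ by at most $C/N$. In both cases $\mathrm{KL}(\pi_m'\|\nu^N)$ is at most $\mathrm{KL}(\pi_m\|\nu^N)$, by data processing, and at most $CN\log N$.

Applying (11) to $\pi_m'$ yields
$$I_s(m)\le\alpha\,\mathrm{KL}(\pi_m\|\nu^N)+2\eta^2+o(1).$$
Average over $m$ and use $\alpha\log|\mathcal M|=o(1)$. ∎

## C Proof of Theorem 2

**Bellman analysis.** For each label $m$, fix a configuration $\mathbf z^m$ with $\mu(\mathbf z^m)=m$. Let $\mathbb E_m$ refer to a transition generated from it. The map $q\mapsto\big(\mathbb E_m[u+\gamma\mathcal Uq(s')]\big)_m$ is a $\gamma$-contraction of $[-B,B]^{\mathcal M}$ into itself. Let $q^*$ be its fixed point.

Since $\mathcal Uq^*$ is symmetric and $P$ is equivariant, $\mathbb E[u+\gamma\mathcal Uq^*(s')\mid y]$ is a bounded symmetric function of $y$. Proposition 1 gives
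$$\big|\mathbb E[u+\gamma\mathcal Uq^*(s')\mid s,a]-q^*(m)\big|\le C\eta\quad\text{whenever }\sqrt N\|\mu(s,a)-m\|\le C\eta.\tag{12}$$
Combining this with Theorem 1(c), every $\pi\in\Pi$ satisfies
$$\mathbb E\big[u_{t+1}-\alpha\,\mathrm{KL}(\pi(\cdot|h_t)\|\nu^N)+\gamma\mathcal Uq^*(s_{t+1})\mid h_t\big]\le\mathcal Uq^*(s_t)+C\eta.$$
Summing with weights $\gamma^t$ gives $\sup_\pi L_\lambda(\pi)\le\mathbb E_\rho\mathcal Uq^*+C\eta$.

**Optimism analysis.** Let $\mathcal F_j$ be the history before episode $j$, and suppose that $q_j\ge q^*$. The stopping coin is independent of the trajectory, so the last transition has the usual law given its state and action. By Assumption 1, its next state lies in $\mathcal S_0$ with conditional probability at least $1-\eta$. Theorem 1(a,b), the monotonicity of $\mathcal U$ and (12) now give
$$\mathbb E[Y_j\mid\mathcal F_j,m_j]\ge q^*(m_j)-C_0\eta\tag{13}$$
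for a constant $C_0$. The rounding of $u$ is absorbed in this bound.

Apply Azuma's inequality to the differences $Y_j-\mathbb E[Y_j\mid\mathcal F_j,m_j]$ within each batch of each label. Except with probability $|\mathcal M|Te^{-\eta^2N/C}$, their mean is at least $-\eta$ in every completed batch. On this event, induction on the updates (7) shows that $q_j\ge q^*$ for all $j$. It also shows that the truncation at $-B$ is never active.

**Performance analysis.** During a batch, $q(m)$ has a constant value $q_{\rm old}$. On completion of the batch, (7) gives
$$q_{\rm old}-\bar Y\le q_{\rm old}-q_{\rm new}+(C_0+1)\eta.$$
Each table entry decreases by at most $2B$ in total, and each label has at most one incomplete batch. Therefore
$$\sum_{j\le T}\big(q_j(m_j)-Y_j\big)\le CN|\mathcal M|+(C_0+1)\eta T\le C\eta T.$$
By Azuma's inequality, the sum of the conditional means given $\mathcal F_j$ is also at most $C\eta T$, except with probability $e^{-\eta^2T/C}$.

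The last transition of an episode has index $t$ with probability $(1-\gamma)\gamma^t$. Telescoping $v_j$ along a trajectory and using Theorem 1(a) gives
$$L_\lambda(\pi_{q_j})\ge\mathbb E_\rho v_j-\frac{\mathbb E[q_j(m_j)-Y_j\mid\mathcal F_j]+2\eta}{1-\gamma}.$$
Assumption 1, Theorem 1(b) and optimism give $\mathbb E_\rho v_j\ge\mathbb E_\rho\mathcal Uq^*-C\eta$. The mixture index is part of the public history, so $L_\lambda(\pi^\lambda)$ is the average of the $L_\lambda(\pi_{q_j})$. This proves the first inequality of the theorem.

The last cost in episode $j$ has conditional mean $(1-\gamma)J^c(\pi_{q_j})$. Another application of Azuma's inequality proves the second. Since $\log(|\mathcal M|T)$ is polylogarithmic in $N$, the total failure probability is below $N^{-2}$. ∎

## D Proof of Theorem 3

The grid has $O(1)$ points, so Theorem 2 holds at all of them with probability at least $1-1/N$. Take $\eta\le\zeta/4$ small enough that its error term is at most one. Comparing $\pi^{\lambda_{\max}}$ with $\pi^\circ$ gives
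$$J^c(\pi^{\lambda_{\max}})\le b-\zeta+\frac{(1-\gamma)^{-1}+\zeta^{-1}+1}{\lambda_{\max}}=b-\frac\zeta2.$$
Thus $\hat c_{\lambda_{\max}}\le b-\eta$, and the output is well defined.

If $\hat c_0\le b-\eta$, then $\pi^0$ is feasible and $C\eta$-optimal. Otherwise $b-2\eta\le J^c(\hat\pi)\le b$. Since $|\lambda-\lambda'|\le\eta$, both components of $\hat\pi$ are $C\eta$-optimal for $L_\lambda$. For every feasible $\pi$,
$$J^r(\hat\pi)=L_\lambda(\hat\pi)+\lambda J^c(\hat\pi)\ge J^r(\pi)-\lambda b-C\eta+\lambda(b-2\eta)\ge J^r(\pi)-C\eta.$$
Choose $\eta$ so that $C\eta\le\varepsilon$.

The expected number of steps is $O(N^2|\mathcal M|)$. By (4) and $\log N=o(\Lambda_N)$, this is at most $\exp((1+o(1))\Lambda_N)$. The communication bound follows from Theorem 1, since broadcasting a mixture index takes only $O(\Lambda_N)$ further bits. If $\hat\Psi=\Psi_s$, then every state belongs to $\mathcal S_0$, and Assumption 1 is not used. ∎

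## E Proof of Theorem 4

**Construction.** Let $\mathcal K'=\{k:0<\|k\|\le k_N\}$. Let $\Theta$ consist of all vectors $\vartheta=(\vartheta_k)_{k\in\mathcal K'}$ such that $|\vartheta_k|\le2^{-d/2}/D$ and $w_k\vartheta_k$ is an integer multiple of $2D/\sqrt N$. As in (4),
$$\log|\Theta|\ge\sum_{k\in\mathcal K'}\log(w_k\sqrt N)-O(D\log D)=(1-o(1))\Lambda_N.$$
Define the disjoint symmetric sets
$$E_\vartheta=\Big\{y:\ \Big|\frac1N\sum_ie_k(y_i)-w_k\vartheta_k\Big|<\frac D{\sqrt N}\ \text{ for all }k\in\mathcal K'\Big\}.$$
In game $\vartheta$, every agent receives reward $\mathbf 1\{y\in E_\vartheta\}$ and cost $\mathbf 1\{y\notin E_\vartheta\}$. All states are drawn independently and uniformly, so Assumption 1 holds.

Suppose the agents act independently with the density $1+\sum_k\vartheta_ke_k\ge0$. Then $\mathbb Ee_k(y_i)=w_k\vartheta_k$, and Chebyshev's inequality gives $\mathbb P(y\notin E_\vartheta)\le2^d/D=o(1)$. The divergence of this density from $\nu$ is at most $\sum_k\vartheta_k^2\le1/D$. Hence Assumption 2 holds and $J^*\ge(1-o(1))/(1-\gamma)$.

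**Information analysis.** Let $W_\vartheta(\pi)$ be the expected discounted number of visits to $E_\vartheta$ in game $\vartheta$. Either success condition implies $W_\vartheta(\pi)\ge1/4$.

Consider the null game, with the same states, reward always zero and cost always one. Game $\vartheta$ can be coupled to agree with it until the first visit to $E_\vartheta$. Each step visits at most one of the sets. For a fixed policy $\pi$, we therefore have
$$\sum_\vartheta W_\vartheta(\pi)\le\frac1{1-\gamma}\sum_{t\ge0}\gamma^t\sum_\vartheta\mathbb P_{\rm null}(\text{the first visit to }E_\vartheta\text{ is at time }t)\le\frac1{(1-\gamma)^2}.$$
Thus one policy succeeds in at most $4(1-\gamma)^{-2}$ games.

Suppose the learner uses at most $n$ steps in expectation on every game. Stop it after $4n$ steps. By Markov's inequality, it still succeeds on each game with probability at least $1/4$. Under the coupling, success on game $\vartheta$ requires that the null run visits $E_\vartheta$ during learning, or that the output of the null run succeeds on game $\vartheta$. Summing over $\vartheta$ gives
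$$|\Theta|/4\le4n+4(1-\gamma)^{-2}.$$
Hence $n\ge\exp((1-o(1))\Lambda_N)$. ∎
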